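# Learning Continuous Markov Random Fields from Noisy and Pooled Samples: A Holonomic Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching learns the interactions of a continuous Markov random field efficiently from clean samples. We determine when efficient learning remains possible if each observation is a sum of $m$ samples, each blurred by Gaussian noise of level $\sigma\ge1$. Our fields have continuous and binary variables, polynomial interactions of degree $t$, and a single-site factor $w$. Polynomially many observations always determine the interactions among the continuous variables. Assuming $\mathsf{NP}\ne\mathsf{RP}$, we prove that these interactions can be found in polynomial time if and only if $w$ is *holonomic*, i.e., satisfies a linear differential equation with polynomial coefficients.

For a polynomial potential of even degree $d\ge\max(t,4)$, we also obtain the exact exponents. The statistical sample size is $m^{t-2}\sigma^{2t}$, while the polynomial-time sample size is $m^{t+d-4}\sigma^{2(t+d-2)}$. Hence score matching uses the lowest possible order of moments. The dichotomy also occurs without binary variables: pairwise fields with $w=\cosh^\gamma$, $\gamma>0$, are efficiently learnable exactly when $\gamma$ is an integer.

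## 1 Introduction

Given independent samples $X^1,\dots,X^m$ from a Markov random field and independent standard Gaussian vectors $G^1,\dots,G^m$, a *noisy pool* is the sum
$$Y=\sum_{l=1}^m\,(X^l+\sigma G^l).\tag{1}$$
The case $m=1$ is ordinary measurement error, and large $m$ describes bulk measurements over many cells or individuals. Pools reveal low-order moments much more cheaply than high-order ones. Low-order moments are sufficient statistics, but converting sufficient statistics into parameters is NP-hard in general (Bresler et al., 2014; Montanari, 2015). Score matching avoids this conversion. For polynomial energies it needs only finitely many further moments, but for other potentials it needs expectations that are not moments at all.

This leaves two questions. *For which potentials can the interactions be learned from noisy pools in polynomial time? When they can, how many more observations does an efficient learner need?*

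We answer the first question for every smooth site factor $w$ satisfying mild growth and computability conditions, and the second for polynomial potentials. Write
$$T_k=m^{k-2}\sigma^{2k}$$
for the cost of estimating moments of order $k$. Up to factors polynomial in the model size and the inverse accuracy, the required numbers of observations are as follows. The computational lower bounds assume $\mathsf{NP}\neq\mathsf{RP}$.

| Site factor $w$ | Unlimited computation | Polynomial time |
|---|---|---|
| $e^{-V}$, with $\deg V=d\ge\max(t,4)$ | $T_t$, tight | $T_{t+d-2}$, exponents tight |
| holonomic | $T_t$ suffices | $T_k$ suffices, for a constant $k$ |
| not holonomic | $T_t$ suffices | impossible |

For example, probit site factors admit an efficient learner and logistic ones do not, although both are easy with clean samples.

## 2 Related work

### 2.1 Learning from reduced or corrupted observations

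Chu et al. (2003) observed that summing over cells destroys conditional independence. Efficient noise-tolerant learners exist for Gaussian models (Loh and Wainwright, 2012) and for discrete models (Hamilton et al., 2017; Goel et al., 2019). The hardness results of Bresler et al. (2014) and Montanari (2015) concern learners that see only sufficient statistics.

The closest work is that of Jayakumar et al. (2026). They learn Ising models from moments whose order is linear in the width, and they ask for the lowest order that permits tractable learning. They also note that score matching needs only order $2d$ for continuous energies of degree $d$. We treat their question for continuous interactions. For these, we know of no earlier lower bound above the order of the sufficient statistics.

Blanc et al. (2025) derived computational–statistical tradeoffs in PAC learning from NP-hardness, and asked whether this can be done in other settings. Like their reduction, ours produces data that look genuine to a learner with few samples. It combines three known tools: circuits encoded in random fields (Bogdanov et al., 2008), masked circuits (Ishai et al., 2003), and a dummy alternative witness (Feige et al., 1999).

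### 2.2 Continuous fields and holonomic functions

Score matching is due to Hyvärinen (2005), and its weighted form (Hyvärinen, 2007) turns rational scores into moment equations. Pabbaraju et al. (2023) proved polynomial guarantees for polynomial energies. Shah et al. (2021) learn continuous pairwise fields, and Yang et al. (2014) and Lee and Hastie (2015) study mixed continuous and discrete fields. These guarantees concern clean samples.

Differential equations of higher order give moment identities as well. They appear as Stein operators (Gaunt et al., 2019) and in inverse moment problems (Batenkov, 2009; Bréhard et al., 2019). In our setting the identities are nonlinear in a growing number of unknowns. We solve them with a differential resultant (see Chardin, 1991) and a linear relaxation in the style of Sherali and Adams (1990). We also show that, without such an equation, no efficient method exists.

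## 3 Pooled Markov Random Fields

### 3.1 Learning from pools as a moment problem

Fix an integer $t\ge2$ and a smooth function $w:\mathbb R\to(0,\infty)$. We assume that $w(s)=O(e^{cs^2})$ for some $c$, and that every ratio $w^{(j)}/w$ grows at most polynomially. We call $w$ *holonomic* if
$$\sum_{j=0}^r a_j(s)\,w^{(j)}(s)=0\tag{2}$$
for real polynomials $a_j$ with $a_r\ne0$. Positivity of $w$ forces $r\ge1$. We take $w$, and the coefficients in (2) when it holds, to be computable in polynomial time. Algorithms read real numbers to polynomially many bits.

For $N\ge2$, the class $\mathcal P_N(w,t)$ consists of the laws of $X=(x,z)$, with at most $N$ real variables $x_i$ and at most $N$ variables $z_j\in\{\pm1\}$, that have the form
$$p(x,z)\propto e^{H_\theta(x,z)}\prod_i w(x_i),\qquad H_\theta=q(x)+x^\top Az+\tfrac12z^\top Cz+c^\top z.\tag{3}$$
Here $q$ is a polynomial of degree at most $t$. All coefficients $\theta$ are unknown and lie in $[-N,N]$, and we require $\mathbb E e^{|x_i|/N}\le2$.

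The *interactions* are the coefficients of the monomials of $q$ that involve at least two variables. A learner receives $N$, $m$, $\sigma\ge1$, $\varepsilon\in(0,1)$ and independent copies of (1). It must estimate all interactions within $\varepsilon$, with probability at least $2/3$. It is *efficient* if its running time is polynomial in $N,m,\sigma,1/\varepsilon$. Our upper bounds also cover weaker noise, since a learner can add noise.

Implicit constants depend only on $w$, $t$ and fixed degree bounds. Every $\partial_x^\alpha p/p$ is bounded by $N^{O(1)}(1+|x|)^{O(1)}$, and every moment of fixed order is at most $N^{O(1)}$. In particular, the integrations by parts below have no boundary terms. We write $\mathrm{Hel}(f,g)=\|\sqrt f-\sqrt g\|_2$.

The first two lemmas show that $T_k$ is the price of order $k$.

**Lemma 3.1.** *Fix $k\ge2$ and let $\eta\in(0,1)$. From $N^{O(1)}T_k/\eta^2$ pools, all moments of $X$ of degree at most $k$ can be estimated within $\eta$, with probability $0.9$, in time polynomial in $N$ and the number of pools.*

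*Proof.* Let $U=(Y-\mathbb EY)/(\sigma\sqrt m)$. Cumulants add over independent summands, so for $|\alpha|\ge2$,
$$\kappa_\alpha(U)=m^{1-|\alpha|/2}\sigma^{-|\alpha|}\kappa_\alpha(X)+\kappa_\alpha(G^1).$$
Thus the moments of $U$ of fixed order are at most $N^{O(1)}$. With $T$ pools, Chebyshev's inequality and a union bound give error $N^{O(1)}/\sqrt T$ for all empirical moments of $U$ up to order $k$. The same bound follows for its empirical cumulants. Those of order at least two are translation invariant, so they can be computed without knowing $\mathbb EY$.

Rescaling estimates $\kappa_\alpha(X)$ within $N^{O(1)}\sqrt{T_k/T}$. The sample mean of $Y/m$ estimates $\mathbb EX$ at least as well. Moments are fixed polynomials in the cumulants. ∎

**Lemma 3.2.** *Let $Q_0,Q_1$ have equal moments of degree less than $k$, where $k\ge2$. Suppose that $\mathbb E\exp(|X-\mathbb EX|^2/B^2)\le2$ under both. If $m\sigma^2\ge2B^2$, then their pools satisfy $\mathrm{Hel}^2\le3B^{2k}/T_k$.*

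*Proof.* Shift the common mean to zero. Put $v=m\sigma^2$, let $\phi$ be the $\mathcal N(0,vI)$ density, and define
$$\Delta=Q_1-Q_0,\qquad Q_\tau=Q_0+\tau\Delta,\qquad f_\tau=Q_\tau^{*m}*\phi.$$
Then $\partial_\tau f_\tau=m\,Q_\tau^{*(m-1)}*\Delta*\phi$. Jensen's inequality gives $Q_\tau*\phi\ge e^{-1/4}\phi$. Applying Cauchy–Schwarz to the convolution with $Q_\tau^{*(m-1)}$, we obtain
$$\int\frac{(\partial_\tau f_\tau)^2}{f_\tau}\le m^2\int\frac{(\Delta*\phi)^2}{Q_\tau*\phi}\le e^{1/4}m^2\sum_{j\ge k}\frac{\|\int x^{\otimes j}d\Delta\|^2}{j!\,v^j}.$$
The last step expands $\int(\Delta*\phi)^2/\phi=\iint e^{\langle x,x'\rangle/v}d\Delta\,d\Delta$, as in the usual moment-matching bound (Wu and Yang, 2020).

Each numerator is at most $4\,j!B^{2j}$, so the sum is at most $8(B^2/v)^k$. Finally,
$$\mathrm{Hel}(f_0,f_1)\le\frac12\int_0^1\Big(\int\frac{(\partial_\tau f_\tau)^2}{f_\tau}\Big)^{1/2}d\tau.\qquad∎$$

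We also need to read coefficients off a polynomial that is small in $L^2(p)$.

**Lemma 3.3.** *Let $p\in\mathcal P_N(w,t)$, and let $\rho=\sum_\beta\rho_\beta(z)x^\beta$ have bounded degree. Then $|\mathbb E\rho_\beta(z)|\le N^{O(1)}(\mathbb E\rho^2)^{1/2}$ for every $\beta$.*

*Proof.* Taylor's formula gives
$$\beta!\,\rho_\beta(z)=\sum_\alpha\frac{(-x)^\alpha}{\alpha!}\,\partial^{\alpha+\beta}\rho(x,z).$$
Integration by parts gives $\mathbb E[x^\alpha\partial^{\alpha+\beta}\rho]=\pm\mathbb E[\rho\,\partial^{\alpha+\beta}(x^\alpha p)/p]$. Apply Cauchy–Schwarz to each term. ∎

With unlimited computation, the choice of $w$ does not matter.

**Theorem 3.4.** *For every $w$, the class $\mathcal P_N(w,t)$ can be learned from $(N/\varepsilon)^{O(1)}T_t$ pools.*

*Proof.* Estimate the moments of degree at most $t$ within $\eta$. Output any $p'$ in the class whose moments are within $\eta$ of the estimates. Then
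$$\mathrm{Hel}(p,p')^2\le \mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=(\mathbb E_p-\mathbb E_{p'})(H_\theta-H_{\theta'})\le N^{O(1)}\eta.$$
Let $u=\partial_i(H_{\theta'}-H_\theta)$ and $F=\partial_iu+u\,\partial_i\log p'$. Integration by parts gives $\mathbb E_{p'}F=0$ and $\mathbb E_pF=\mathbb E_pu^2$. Hence
$$\mathbb E_pu^2\le \mathrm{Hel}(p,p')\big(\|F\|_{L^2(p)}+\|F\|_{L^2(p')}\big)\le N^{O(1)}\sqrt\eta.$$
The error in an interaction involving $x_i$, multiplied by a positive integer, is a coefficient $u_\beta$ that does not depend on $z$. Lemma 3.3 bounds it by $N^{O(1)}\eta^{1/4}$. Take $\eta$ to be a large constant power of $\varepsilon/N$ and apply Lemma 3.1. ∎

### 3.2 Efficient learning from a differential equation

We call $w=e^{-V}$ a *polynomial factor of degree $d$* if $V$ is a polynomial of even degree $d\ge\max(t,4)$ with positive leading coefficient. For such factors, the score-matching equations suffice.

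**Theorem 3.5.** *For a polynomial factor of degree $d$, an efficient learner needs only moments of degree at most $t+d-2$, and hence only $(N/\varepsilon)^{O(1)}T_{t+d-2}$ pools.*

*Proof.* For every $i$ and every monomial $f(x,z)$ of degree at most $t-1$, the true parameter satisfies
$$\mathbb E\big[\partial_if+f\,(\partial_iH_\theta-V'(x_i))\big]=0.$$
These equations are linear in $\theta$ and involve moments of degree at most $t+d-2$. Estimate those moments within $\eta$. By linear programming, find $\theta'$ with entries in $[-N,N]$ that satisfies the equations within $N^{O(1)}\eta$.

Then $u=\partial_i(H_{\theta'}-H_\theta)$ satisfies $|\mathbb Efu|\le N^{O(1)}\eta$ for all such $f$. Since $u$ is a combination of these monomials, $\mathbb Eu^2\le N^{O(1)}\eta$. Lemma 3.3 finishes the proof as before. ∎

With clean samples, this argument works for every $w$, because $\mathbb E[f\,w'(x_i)/w(x_i)]$ can be estimated directly. With pools, we use equation (2) instead. The next lemma eliminates the derivatives of $w$ from a wrongly tilted version of that equation. Write $\partial=d/ds$.

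**Lemma 3.6.** *Suppose (2) holds. Let $u(s)=\sum_{l<t}u_ls^l$ have indeterminate coefficients, and put $L^u=\sum_ja_j(\partial-u)^j$. There are polynomials $F_0,\dots,F_{r-1},R$ in $(s,u_0,\dots,u_{t-1})$ such that*
$$\sum_{j<r}F_j\,\partial^jL^uw=R\,w.$$
*As a polynomial in the $u_l$, $R$ has degree $r^2$, and its top homogeneous part is $\pm a_r^{r(r+1)}u(s)^{r^2}$.*

*Proof.* For $j<r$, the function $\partial^jL^uw$ is a polynomial combination of $w,\dots,w^{(2r-1)}$. It has degree at most $r$ in the $u_l$, and its part of degree $r$ is $\partial^j(a_r(-u)^rw)$.

Repeated differentiation of (2) expresses $a_r^rw^{(l)}$, for $r\le l\le2r-1$, as a polynomial combination of $w,\dots,w^{(r-1)}$. Therefore
$$a_r^r\,\partial^jL^uw=\sum_{l<r}M_{jl}\,w^{(l)}\qquad(0\le j<r)$$
for a polynomial matrix $M$ of degree at most $r$ in the coefficients of $u$. Its part of degree $r$ is triangular, with diagonal entries $a_r^{r+1}(-u)^r$. Set $R=\det M$ and multiply by the first row of the adjugate of $M$. ∎

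**Theorem 3.7.** *If $w$ is holonomic, then $\mathcal P_N(w,t)$ has an efficient learner. It uses only moments of degree at most a constant $k=k(w,t)$.*

*Proof.* Fix an interaction and let $S$ be its set of variables. Choose $x_i\in S$ and write $s=x_i$. For a candidate $\theta'$, put
$$\ell=\partial H_\theta,\qquad \ell'=\partial H_{\theta'},\qquad u=\ell'-\ell.$$
This $u$ has degree less than $t$ in $s$. We substitute it into Lemma 3.6, so that $F_j$ and $R$ become polynomials in $(x,z,\theta')$.

*The identities.* For a polynomial $f$, define
$$e_f(\theta')=\mathbb E\sum_{j=0}^r(-\partial-\ell')^j(a_jf).$$
If $f$ is a monomial in $(x,z)$, this is a polynomial of degree at most $r$ in $\theta'$. Its coefficients are known linear combinations of moments of $p$.

With $w=w(s)$, every smooth $g$ satisfies $(\partial-\ell)(gp/w)=(\partial g)\,p/w$. Integration by parts therefore gives
$$e_f(\theta')=\mathbb E[f\,L^uw/w].$$
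In particular, $e_f(\theta)=0$. A second integration by parts and Lemma 3.6 show that, for every polynomial $\rho(x,z)$,
$$\mathbb E[\rho R]=e_{f_\rho}(\theta'),\qquad f_\rho=\sum_{j<r}(-\partial-\ell)^j(F_j\rho).\tag{4}$$
The polynomial $f_\rho$ depends on the true $\theta$, but it is used only in the analysis.

*The algorithm.* Let $K$ be a large constant, and let $K'$ be a constant that is large relative to $K$. From moments estimated within $\eta$, form estimates $\hat e_f$ for all monomials $f(x,z)$ of degree at most $K$.

Only boundedly many monomials of $q$ are supported in $S$. Enumerate guesses for their coefficients on a grid of mesh $\eta$ in $[-N,N]$. Substitute a guess into $\theta'$, and call the remaining indeterminates $\xi$. Accept the guess if there is a linear functional $\Lambda$ on polynomials in $\xi$ of degree at most $K+r$ such that:

- $\Lambda1=1$;
- $|\Lambda g|\le N^{K+r}$ for every monomial $g$;
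- $|\Lambda(g\,\hat e_f)|\le N^{K'}\eta$ for all monomials $g(\xi)$ and $f(x,z)$ of degree at most $K$.

This is a linear program of polynomial size. The guess nearest to the truth is accepted, because evaluation at the true $\xi$ is feasible. Output any accepted guess.

*Accuracy.* Take an accepted guess and its functional, and set $\rho=\Lambda R$. This is a polynomial in $(x,z)$ with bounded degree and coefficients at most $N^{O(1)}$. The degree of $f_\rho$ in $(x,z,\xi)$ is bounded independently of $K$, so we may assume that it is at most $K$. Expand $f_\rho$ into monomials and apply $\Lambda$ to (4). This gives
$$\mathbb E\rho^2=\Lambda e_{f_\rho}\le N^{O(1)}\eta.\tag{5}$$

Order the monomials in the variables of $S$ first by their degree in the variables other than $s$, and then lexicographically. This order is compatible with multiplication. For each $x^\beta$ of positive degree outside $s$, let $\delta_\beta$ be its coefficient in $u$. It equals $\beta_i+1$ times the error of the guess on $s\,x^\beta$, so it depends on neither $z$ nor $\xi$.

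Let $s^e$ be the leading monomial of $a_r^{r(r+1)}$, and consider the coefficient of $s^ex^{r^2\beta}$ in $R$.

- The top homogeneous part contributes $c_0\delta_\beta^{r^2}$, for a constant $c_0\ne0$. Each of its other contributions has a factor $\delta_{\beta'}$ with $\beta'>\beta$.
- A contribution from a lower homogeneous part uses fewer than $r^2$ monomials of $u$. One of them must have larger degree outside $s$ than $x^\beta$ has. So this contribution also has such a factor.

Applying $\Lambda$, Lemma 3.3 and (5), we obtain
$$|\delta_\beta|^{r^2}\le N^{O(1)}\Big(\sqrt\eta+\max_{\beta'>\beta}|\delta_{\beta'}|\Big),$$
where an empty maximum is zero. There are boundedly many $\beta$, so downward induction gives $|\delta_\beta|\le N^{O(1)}\eta^{\Omega(1)}$.

It suffices to take $\eta$ to be a constant power of $\varepsilon/N$. Repeat the procedure for each interaction, using one table of moments from Lemma 3.1. ∎

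Theorem 3.7 does not sample from the model and needs no mixing assumption. It covers, for example, every site factor that is a finite Gaussian mixture, although the score of such a factor is generally not rational.

### 3.3 The cost of efficiency

We now show that a differential equation is necessary, and that the order in Theorem 3.5 is optimal. Two cases are treated together.

**(I)** The factor $w$ is not holonomic, $t=2$, and $k\ge3$ is arbitrary. Put $W=we^{-\kappa s^2}$, with an integer $\kappa$ large enough that $W=O(e^{-s^2})$.

**(II)** The factor $w$ is polynomial of degree $d$, and $k=t+d-2$. Put $W=w$.

The first step hides one interaction in a model of constant size. It has real variables $s_1,\dots,s_t$ and binary variables $z_{ij}$, for $i\le t$ and $j\le L$. We call the $z_{ij}$ *taps*. Let $Z_i=L^{-1}\sum_jz_{ij}$, and define
$$K_J(s,z)=\exp\Big(J\prod_i(s_i-\mu)+\sum_is_iZ_i\Big)\prod_iW(s_i).$$
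Let $D_0\propto K_0$, and let $\mu$ be the mean of $s_i$ under $D_0$.

**Lemma 3.8.** *In either case there are $L$, a rational $J>0$, and a positive function $\nu(z)$ such that $D_1\propto\nu K_J$ and $D_0$ have equal moments of degree less than $k$. Both laws are sub-Gaussian. The values of $\nu$ can be computed within $\eta$ in time $\eta^{-O(1)}$.*

*Proof.* Let $\mathcal B$ consist of the monomials $s^aZ^j$ with $j<k$. In case (I) we require $a<k$, and in case (II) we require $a\le d-2$.

*Independence.* We claim that the functions
$$Z\mapsto Z^j\int s^aW(s)e^{sZ}\,ds,\qquad s^aZ^j\in\mathcal B,$$
are linearly independent on $[-1,1]$. By integration by parts and uniqueness of the Laplace transform, a linear relation would give
$$\sum_j(-\partial)^j(\pi_jW)=0$$
for polynomials $\pi_j$ that are not all zero.

In case (I), this makes $W$, and hence $w$, holonomic. In case (II), each nonzero $\pi_j$ makes $(-\partial)^j(\pi_jW)/W$ a polynomial of degree $j(d-1)+\deg\pi_j$. These degrees are distinct because $\deg\pi_j\le d-2$. Both cases give a contradiction.

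For $L=2,4,8,\dots$, the possible values of $Z_i$ form nested grids with dense union in $[-1,1]$. The spaces of relations that hold on these grids are finite-dimensional and decrease to $\{0\}$. Fix an $L$ for which no nonzero relation holds.

*Perturbation.* Define a matrix $M(J)$ with one row for each product $f=\prod_if_i(s_i,Z_i)$, $f_i\in\mathcal B$, and one column for each grid point $Z=(Z_1,\dots,Z_t)$. Its entry is $\sum_z\int fK_J\,ds$, summed over the taps $z$ that give $Z$.

The matrix $M(0)$ is a tensor power of a matrix with full row rank, so it has full row rank. Since $W=O(e^{-c|s|^t})$ for some $c>0$, the matrix $M(J)$ is continuous near zero, and $K_J$ has sub-Gaussian tails there. For small rational $J>0$, the vector
$$\nu=\mathbf 1+M(J)^{+}\big(M(0)-M(J)\big)\mathbf 1$$
is positive and satisfies $M(J)\nu=M(0)\mathbf 1$. Here $M^+$ is the pseudoinverse. The row $f=1$ matches the normalizing constants. Thus all the products $f$ have equal means under $D_0$ and $D_1$. The integrals have fixed dimension, so Riemann sums compute $\mu$ and $\nu$ within $\eta$ in time $\eta^{-O(1)}$.

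*The remaining monomials.* In case (I), we have matched every monomial in $(s,Z)$ of degree less than $k$. In case (II), we use induction on the degree $e<k$. A monomial not yet covered has the form $f s_i^{d-1}$, with $\deg f=e-d+1\le t-2$. Put $J_0=0$ and $J_1=J$. Integration by parts under $D_b$ gives
$$\mathbb E_b[fV'(s_i)]=\mathbb E_b[\partial_if+fZ_i]+J_b\,\mathbb E_b\Big[f\prod_{l\ne i}(s_l-\mu)\Big].\tag{6}$$

The monomial $f$ omits at least one of the $t-1$ groups $(s_l,Z_l)$ with $l\ne i$. The groups are independent under $D_0$, so the last expectation vanishes for $b=0$.

Let $E$ be the largest discrepancy between $D_0$ and $D_1$ over monomials of degree $e$. Subtract the two versions of (6) and use the induction hypothesis. The last polynomial in (6) has degree at most $e$, and its leading part is a single monomial. We therefore get $v_0E\le JE$, where $v_0>0$ is the leading coefficient of $V'$. Taking $J<v_0$ gives $E=0$.

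Finally, condition on $(s,Z)$. Under both laws, the groups of taps are independent and uniform subject to their sums. By symmetrization, a product of $j$ taps has a conditional mean that is a polynomial of degree at most $j$ in $Z$. Hence the moments in $(s,z)$ also agree. ∎

Lemma 3.8 does not contradict Theorem 3.4, because $\nu$ need not have the pairwise form (3). We will realize $\nu$ with a circuit whose wires are additional observed variables. To keep these wires uninformative, we use a variant of the masking scheme of Ishai et al. (2003).

**Lemma 3.9.** *Fix $k$. Consider a Boolean circuit with one output, some of whose inputs are designated as taps. In polynomial time one can construct a circuit of AND and NOT gates with the following properties.*

1. *Each input of the new circuit encodes an input of the original circuit, and all original inputs have equally many encodings.*
2. *The taps and the original output appear as wires.*
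3. *Fix any $j<k$ wires. For a uniform encoding of an accepted input, their joint law depends on that input only through a fixed set of at most $j$ taps.*

*Proof.* Write the original circuit with NAND gates, with the output as the last gate, and work over $\mathbb F_2$. Represent each input bit as a sum of $2k$ shares.

For a gate with input shares $(u_i)$ and $(v_i)$, introduce fresh input bits $r_{ij}$ for $i\ne j$, and compute
$$g_{ij}=u_iv_j+r_{ij},\qquad y_i=\mathbf 1[i=1]+u_iv_i+\sum_{j\ne i}(r_{ij}+g_{ji}).$$
Then $\sum_iy_i=1+(\sum_iu_i)(\sum_iv_i)$, as required. Add a *decoder* for each tap and for the output, which sums the corresponding shares. Implement all operations with AND and NOT gates. Properties 1 and 2 are immediate.

Give the index $i$ to input shares numbered $i$ and to the wires computing $y_i$. Give the indices $i,j$ to $r_{ij}$ and to the wires computing $g_{ij}$. Let $I$ collect the indices of the selected wires that lie outside the decoders. Then $|I|<2k$.

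Define the *view* to consist of the input shares with index in $I$ and, at each gate, the following bits:

- the $r_{ij}$ with $i\in I$;
- the $g_{ji}$ with $i\in I$ and $j\notin I$.

By induction over the gates, the view determines all selected wires outside the decoders.

Fix the original input. The input shares in the view are uniform, because $I$ omits an index. At each gate, the new bits of the view are uniform given all input shares and all earlier gates, because each listed $g_{ji}$ has its own fresh pad $r_{ji}$.

Now condition on the view and on all input shares. The output shares outside $I$ are uniform subject to the total sum. Indeed, at the last gate each unused pad $r_{jj'}$, with $j,j'\notin I$, is added to exactly $y_j$ and $y_{j'}$. For an accepted input, the total sum is $1$.

Consequently, the joint law of the view, the output shares, and all shares of any chosen taps depends only on the values of those taps. Choose the taps whose decoders contain a selected wire. There are at most $j$ of them. ∎

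**Theorem 3.10.** *In cases (I) and (II), there is a constant $\varepsilon>0$ such that either of the following implies $\mathsf{NP}=\mathsf{RP}$. Here $a,\delta>0$ are arbitrary constants.*

*(a) A polynomial-time learner attains accuracy $\varepsilon$ from at most $N^aT_k^{1-\delta}$ pools. It is enough that it works when $m=1$, or that it works when $\sigma=1$.*

*(b) A polynomial-time algorithm attains accuracy $\varepsilon$ from any table of the moments of degree less than $k$ with errors at most $N^{-a}$.*

*Proof.* Take $J$ and $\nu$ from Lemma 3.8, and set $\varepsilon=J/3$. Let $J_0=0$ and $J_1=J$. Let $\nu_0=1$, and let $\nu_1$ be $\nu$ rescaled into $(0,1]$.

Let $\varphi$ be a CNF formula of length $h$. For a precision $\eta$ chosen below, compute integers $\tau_b(z)\in[1,2^h]$ with
$$|2^{-h}\tau_b(z)-\nu_b(z)|\le\eta+2^{-h}.$$

*The circuit.* Its inputs are a branch bit $b$, an assignment $\omega$, a padding string $\pi\in\{0,1\}^h$, a counter $y\in\{0,\dots,2^h-1\}$, and the taps $z$. It accepts if $y<\tau_b(z)$ and one of the following holds:

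- $b=0$, and both $\omega$ and $\pi$ are all zero;
- $b=1$, and $\omega$ satisfies $\varphi$.

Apply Lemma 3.9. The number $n$ of wires is bounded by a polynomial in $h$ that does not depend on $\eta$.

*Two fields.* Write the wires in $\{0,1\}$ and assign the following penalties:

- $uv-2(u+v)g+3g$ for a gate $g=u\wedge v$;
- $(u+g-1)^2$ for a gate $g=\neg u$;
- $1-g$ for the output wire $g$.

Their sum, $\mathrm{pen}$, is quadratic. It vanishes on accepting computations and is at least $1$ elsewhere. For $b\in\{0,1\}$, define
$$P_b(s,\text{wires})\propto e^{-(n+h)\,\mathrm{pen}}\,K_{J_b}(s,z).$$
In the $\pm1$ encoding, this has the form (3). Given the wires, $s$ follows one of finitely many fixed sub-Gaussian laws. Hence $P_b\in\mathcal P_N(w,t)$ for some $N=h^{O(1)}$ with $N\ge h$. The coefficient of $s_1\cdots s_t$ in $P_b$ is $J_b$.

*Two ideal laws.* Define $Q_b$ as follows. Draw $(s,z)\sim D_b$. Choose a uniform accepted input with branch $b$ and taps $z$. Encode it uniformly and compute all wires. The law $Q_0$ always exists, and it can be sampled within total variation $\eta$ in time polynomial in $h$ and $1/\eta$. The law $Q_1$ exists when $\varphi$ is satisfiable.

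Let $b^*=1$ if $\varphi$ is satisfiable, and $b^*=0$ otherwise. We claim that
$$\mathrm{TV}(P_{b^*},Q_{b^*})=O(\eta+2^{-h}).\tag{7}$$
The integrals $\int K_{J_b}\,ds$ lie between positive constants. Configurations with positive penalty therefore have probability $O(2^ne^{-n-h})$.

For given taps, branch $0$ has $\tau_0(z)$ accepted inputs. Branch $1$ has $2^h\tau_1(z)$ accepted inputs for each satisfying assignment. Thus branch $b^*$ has probability $1-O(2^{-h})$ under $P_{b^*}$. On that branch, $(s,z)$ has density proportional to $\tau_{b^*}K_{J_{b^*}}$, and the remaining variables have the same conditional law as under $Q_{b^*}$. This proves (7).

Next, $Q_0$ and $Q_{b^*}$ have equal moments of degree less than $k$. To see this, take such a monomial and suppose that it contains $j$ wires. Given $s$ and the original input, Lemma 3.9 replaces the product of these wires by a function of at most $j$ taps. This function is the same on both branches, and it is a polynomial of degree at most $j$. Lemma 3.8 now gives the equality.

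*The reduction.* For (a), set whichever of $m,\sigma$ is allowed to vary to $N^K$, where $K$ is a large constant. Let $T\le N^aT_k^{1-\delta}$ be the learner's sample size, and take $\eta=1/(hmT)$. Run the learner on $T$ pools simulated from $Q_0$, stopping it at its time bound.

Lemma 3.2 applies to $Q_0$ and $Q_{b^*}$ with $B=N^{O(1)}$. Their $T$-fold pooled laws have squared Hellinger distance at most
$$3TB^{2k}/T_k\le N^{O(1)}T_k^{-\delta},$$
which is $o(1)$ for large $K$. By (7), replacing the $mT$ draws from $Q_{b^*}$ with draws from $P_{b^*}$ also costs $o(1)$ in total variation.

The learner therefore estimates $J_{b^*}$ within $J/3$, with probability at least $2/3-o(1)$. Comparing its estimate with $J/2$ decides satisfiability in randomized polynomial time. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, and so $\mathsf{NP}=\mathsf{RP}$.

For (b), supply empirical moments of $Q_0$, with $\eta$ a sufficiently small inverse polynomial. By the equality of moments, (7) and Cauchy–Schwarz, they are within $N^{-a}$ of the moments of $P_{b^*}$ with high probability. The same decision rule applies. ∎

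The reduction never needs a satisfying assignment. It always samples the dummy branch, and satisfiability determines which field explains the resulting pools.

## 4 Consequences

### 4.1 The dichotomy and the exact exponents

**Theorem 4.1.** *Assume $\mathsf{NP}\ne\mathsf{RP}$. For every $t\ge2$, the class $\mathcal P_N(w,t)$ is efficiently learnable from noisy pools if and only if $w$ is holonomic. This remains true under either restriction $m=1$ or $\sigma=1$.*

*Proof.* Theorem 3.7 gives one direction. Conversely, suppose that $w$ is not holonomic and that a learner runs in time $(Nm\sigma/\varepsilon)^a$ for an integer $a\ge1$. With $k=2a+2$, it reads at most $(N/\varepsilon)^aT_k^{1/2}$ pools. Since $\mathcal P_N(w,2)\subseteq\mathcal P_N(w,t)$, this contradicts Theorem 3.10. ∎

The probit factor, which is the Gaussian distribution function, satisfies $w''+sw'=0$. It is therefore tractable. The logistic factor $1/(1+e^{-s})$ has infinitely many complex poles, whereas solutions of (2) can be singular only at zeros of $a_r$. It is therefore intractable.

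**Theorem 4.2.** *Let $w$ be a polynomial factor of degree $d$, and let $\varepsilon>0$ be a sufficiently small constant.*

1. *With unlimited computation, $N^{O(1)}T_t$ pools suffice. For large $N$, $\Omega(T_t)$ pools are necessary.*
2. *In polynomial time, $N^{O(1)}T_{t+d-2}$ pools suffice. Unless $\mathsf{NP}=\mathsf{RP}$, $N^{O(1)}T_{t+d-2}^{1-\delta}$ pools do not suffice for any $\delta>0$.*
3. *Unless $\mathsf{NP}=\mathsf{RP}$, the least order of moments, given to inverse-polynomial accuracy, that permits polynomial-time learning is exactly $t+d-2$.*

*Proof.* Theorems 3.4, 3.5 and 3.10 give everything except the lower bound in part 1. For that bound, consider the densities on $\mathbb R^t$ proportional to
$$\exp\big(Jx_1\cdots x_t+q_J(x)\big)\prod_iw(x_i),\qquad \deg q_J<t,\quad q_0=0.$$
The Jacobian of the nonconstant moments of degree less than $t$, with respect to the corresponding coefficients, is a positive definite covariance matrix. For small $J>0$, the implicit function theorem therefore gives a $q_J$ for which these moments equal their values at $J=0$.

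By Lemma 3.2, the two pooled laws satisfy $\mathrm{Hel}^2=O(1/T_t)$. If the condition $m\sigma^2\ge2B^2$ fails, then $T_t=O(1)$ and this bound is trivial. Distinguishing the two models therefore takes $\Omega(T_t)$ pools. ∎

For fixed $\sigma$ and pairwise interactions, pooling is statistically free, but it costs an efficient learner a factor $m^{d-2}$. For $t=d$, the statistical cost is $m^{d-2}$ and the computational cost is its square.

### 4.2 Application to purely continuous fields

The algorithms above apply unchanged when there are no binary variables. For some factors, continuous variables can also carry the circuit in the lower bound.

**Theorem 4.3.** *Assume $\mathsf{NP}\ne\mathsf{RP}$. Let $w=\cosh^\gamma$ with rational $\gamma>0$, and consider the fields in $\mathcal P_N(w,2)$ that have no binary variables. They are efficiently learnable from noisy pools if and only if $\gamma$ is an integer.*

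*Proof.* For integer $\gamma$, the factor $w$ is a finite sum of exponentials, so Theorem 3.7 applies.

Otherwise, $w'/w=\gamma\tanh$ has infinitely many poles with the non-integer residue $\gamma$. No continuation of $w$ is holomorphic at such a pole, so $w$ is not holonomic. It remains to remove the binary variables from the instances of Theorem 3.10. We use the Hubbard–Stratonovich transformation.

Write $P_b$ in the form (3), with real variables $s$ and wires $z$, where $C$ is symmetric with zero diagonal. The parameters $A,C,c$ do not depend on $b$, and the rows of $A$ have norm at most $1$. Put
$$\lambda=N^4,\qquad M=C+\lambda I,\qquad g=A^\top s+c.$$
Replace $z$ by a real vector $y$ drawn according to
$$\gamma y\sim\mathcal N(Mz+g,\;M).$$
In the joint density of $(s,z,y)$, all terms involving $z$ cancel except $\gamma z^\top y$. Summing over $z$, we find that $(s,y)$ has density proportional to
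$$\exp\Big(q(s)-\tfrac12(\gamma y-g)^\top M^{-1}(\gamma y-g)\Big)\prod_iw(s_i)\prod_j\cosh(\gamma y_j).\tag{8}$$
The coefficient of $s_1s_2$ in the exponent is $J_b+O(1/\lambda)$.

Let $P_b'$ be obtained from (8) by replacing each $\cosh(\gamma y_j)$ with $w(y_j)$. Up to normalization, this multiplies the density by $\prod_j\psi(y_j)$, where
$$\psi(y)=\frac{(1+e^{-2|y|})^\gamma}{1+e^{-2\gamma|y|}}\in[\tfrac12,2^\gamma].$$
Under (8), all $|\gamma y_j|$ exceed $\lambda/2$ except with probability $e^{-\Omega(\lambda)}$. On that event the product is $1+O(e^{-\Omega(\lambda)})$, and it is always at most $2^{\gamma N}$. Thus $P_b'$ is within $e^{-\Omega(\lambda)}$ of (8) in total variation.

The density ratio is at most $2^{\gamma N+1}$, so Jensen's inequality gives the required tail bound at a polynomially larger scale. Hence $P_b'$ is a purely continuous member of $\mathcal P_{N'}(w,2)$, with $N'=N^{O(1)}$.

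The map from $(s,z)$ to $(s,y)$ is affine with independent Gaussian noise, and it is the same for both values of $b$. It preserves the equality of the moments of $Q_0$ and $Q_{b^*}$ below degree $k$. It also preserves efficient sampling and sub-Gaussianity at polynomial scale. The reduction in Theorem 3.10 therefore applies to $P_b'$, and so does the argument for Theorem 4.1. ∎

## 5 Conclusions and Future Work

For mixed Markov random fields, noise and pooling leave the continuous interactions statistically learnable for every admissible site factor. Unless $\mathsf{NP}=\mathsf{RP}$, they leave these interactions efficiently learnable exactly when the factor is holonomic. For polynomial potentials, we found the exact exponents of the gap between statistical and efficient learning.

Several questions remain. The lower bounds use strong couplings among the binary variables, or the continuous substitute of Theorem 4.3. They do not determine the threshold for purely continuous polynomial fields, and they do not cover noiseless pooling. We have not optimized the polynomial factors in $N/\varepsilon$. The least sufficient order of moments for a general holonomic factor is also open.
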